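# Necessary and Sufficient Conditions on Bootstrap Weights for Specification Tests with Increasing Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which weights make the weighted bootstrap consistent for model-specification tests when the number of moments $d$ diverges with the sample size $n$. The weights are independent of the data and otherwise arbitrary. The models are smooth and strongly identified, with fourth moments and a fixed number of parameters. For the GMM statistic, with the weighting matrix held fixed across bootstrap draws, consistency in all such models is equivalent to four explicit conditions on the weights. These can be met if and only if $d=o(n^{2/3})$, and Hall–Horowitz recentering has the same threshold. The mean-zero weights of Pouzo (2015) never meet them: under endogeneity and $d=o(n)$, the test rejects a correct model with probability tending to one. When $d=o(n^{1/4})$, the corresponding generalized empirical likelihood test over-rejects at every level, in every conditional moment model of our class with a B-spline or trigonometric basis. In that range we also find exactly how large the mean of the weights must be to restore consistency.

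## 1 Introduction

Pouzo (2015) proved that the weighted bootstrap consistently estimates the law of $\|n^{-1/2}\sum_i Z_i\|^2$ for mean-zero vectors $Z_i\in\mathbb R^d$ with $d=o(n^{1/4})$. The weights there are independent, with mean zero and unit variance. He applied this result to the specification tests based on the generalized method of moments (GMM) and on generalized empirical likelihood (GEL). For GMM, the law of

$$\min_{\theta}\Big(n^{-1/2}\sum_i g(X_i,\theta)\Big)^T\hat W\Big(n^{-1/2}\sum_i g(X_i,\theta)\Big)$$

is estimated by the conditional law of

$$\min_{\theta}\Big(\sum_i w_i\,g(X_i,\theta)\Big)^T\hat W\Big(\sum_i w_i\,g(X_i,\theta)\Big),\qquad w_i=\omega_i/\sqrt n .$$

The procedure needs neither recentering nor an optimal $\hat W$. Its justification, his Theorem 4.1, requires $d^4=o(n)$ and a high-level condition (his Assumption 4.4(ii)) that the bootstrap minimizer is $\sqrt n$-consistent. He left open the case of dependent weights, such as those of the $m$-out-of-$n$ bootstrap.

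In this paper we ask how far these results can be taken by any choice of weights. We allow any random vector $w$ that is independent of the data. The models are smooth and strongly identified, with fourth moments (Assumption 2.1). The answers depend on

$$M=\Big(\sum_i w_i\Big)^2 ,$$

which equals $n$ in the original sample, equals $m$ in a subsample of size $m$, and is $O_P(1)$ for independent mean-zero weights.

- For the quadratic form, three conditions on $w$, labeled (W1)–(W3) below, are necessary and sufficient for consistency throughout the class.
- For GMM, one must add $M\gg d^{3/2}$. The four conditions are compatible exactly when $d=o(n^{2/3})$. Recentering does not move this threshold.
- For GEL, one must add $M\gg d^{1/2}$. This is proved under a growth condition that reduces to $d^4=o(n)$ for independent weights. Necessity uses a non-degeneracy condition, which follows from identification in conditional moment models with the usual bases.

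So the exponent $1/4$ for GMM can be raised to $2/3$ and no further, and the weights have to be changed to get there. In endogenous or non-degenerate models, mean-zero weights violate both the high-level condition and the conclusion of Pouzo's Theorem 4.1. Consider a Gaussian instrumental variable model with one endogenous regressor and a large parameter set. There the nominal 5% GMM test has limiting size 100%, and the GEL test has limiting size at least 31%. Pouzo's theorem on quadratic forms is unaffected.

The proofs condition on the weights rather than on the data. Given $w$, the summands are independent whatever the law of $w$, and the criterion can be expanded uniformly in $\theta$. We return to conditional laws by the two-copy argument of Hoeffding (1952).

For quadratic forms, Peng and Schick (2018) obtain asymptotic normality for $d=o(n)$. Fang and Koike (2024) prove consistency of the wild and Efron bootstraps for $d=o(n^{3/4})$ under fourth moments and for $d=o(n)$ under sub-Gaussianity. They also show that $d=o(n)$ is necessary for the Gaussian approximation; see Chernozhukov and Koike (2026) for a related failure of Gaussian multipliers. These results involve no minimization over a parameter. Conditions (W1) and (W3) are analogs of the conditions for Gaussian projections in Diaconis and Freedman (1984) and Dümbgen and Del Conte-Zerial (2013).

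For specification tests with fixed $d$, the need to recenter Efron's bootstrap is classical (Hall and Horowitz, 1996; Brown and Newey, 2002), and subsampling is studied by Guggenberger and Wolf (2004). For growing $d$, Donald, Imbens and Newey (2003) and Newey and Windmeijer (2009) justify normal or chi-square critical values for efficiently weighted statistics. In linear instrumental variable models, bias-corrected and jackknife statistics allow $d$ proportional to $n$ (Anatolyev and Gospodinov, 2011; Chao et al., 2014), and can be calibrated by resampling residuals (Kaffo and Wang, 2017; Wang, 2020).

We take the decomposition of the GMM criterion into signal and noise from Han and Phillips (2006). The scale $\sqrt d$ is the weak identification boundary of Chao and Swanson (2005) and Mikusheva and Sun (2022). To our knowledge, the characterization of the weights, the $n^{2/3}$ barrier for all of them, and the failure of mean-zero weights are new.

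**Organization of the Paper.** Section 2 states the assumptions and Section 3 the results. Section 4 applies them to specific models and weights. Section 5 proves the theorems, and Section 6 discusses their scope. The lemmas are proved in the Appendix.

**Notation.** $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|w\|_4^4=\sum_i w_i^4$. The symbols $P$, $E$, $O_P$ and $o_P$ refer to the joint law of data and weights, and $P^*$ is probability given the data. Limits of random variables are in probability, $\Rightarrow$ is weak convergence, and "wpa1" means with probability approaching one. The constants $c,C>0$, and those in $\lesssim$ and $\asymp$, do not depend on $n$. We write $a\ll b$ for $a/b\to0$, and $\bar\Phi=1-\Phi$ for the standard normal tail.

## 2 Preliminaries

For each $n$, let $X_1,\dots,X_n$ be i.i.d. and let $g(x,\theta)\in\mathbb R^d$, where $d=d(n)\to\infty$. The law of $X$ and the function $g$ may depend on $n$. The compact convex set $\Theta\subset\mathbb R^q$ and its interior point $\theta_0$ are fixed. Write

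$$h=\theta-\theta_0,\qquad \mu(\theta)=E[g(X,\theta)],\qquad \Omega(\theta)=E[g(X,\theta)g(X,\theta)^T].$$

**Assumption 2.1.** Let $r=\lfloor q/2\rfloor+2$. For all $n$, all $\theta\in\Theta$ and all multi-indices $|a|\le r$:

1. $g(x,\cdot)$ is $r$ times continuously differentiable, and $E\sup_\theta\|\partial^a g(X,\theta)\|^4\le Cd^2$.
2. $\|E[\partial^a g(X,\theta)\,\partial^a g(X,\theta)^T]\|\le C$ and $\Omega(\theta)\succeq cI$.
3. $\mu(\theta_0)=0$ and $\|\mu(\theta)\|\ge c\|h\|$.
4. The positive definite matrix $\hat W$ is a function of the data, and $\|\hat W-W\|=o_P(d^{-1/2})$ for a nonrandom $W$ with $cI\preceq W\preceq CI$.

A *model* is a sequence satisfying Assumption 2.1.

### 2.1 Discussion of Assumption 2.1

Part 4 is Pouzo's condition on the weighting matrix. Parts 1 and 2 ask for more smoothness than he does, and on all of $\Theta$, but for only four moments. Nothing is assumed about any estimator.

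Define

$$\tau(\theta)=E[g(X,\theta)^TWg(X,\theta)],\qquad K_n(\theta,\theta')=\frac1d\big\|\Omega(\theta)^{-1/2}E[g(X,\theta)g(X,\theta')^T]\,\Omega(\theta')^{-1/2}\big\|_F^2 .$$

Thus $K_n\in[0,1]$ is the average squared (uncentered) canonical correlation between the moments at two parameter values. We call a model

- *endogenous* if $\liminf_n\|\nabla\tau(\theta_0)\|/d>0$;
- *exogenous* if $\tau(\theta)-\tau(\theta_0)\ge cd\|h\|^2$ on $\Theta$;
- *non-degenerate* if $\limsup_nK_n(\theta_0,\theta_1)<1$ for some $\theta_1\in\Theta$.

Section 4 shows that the first two terms have their usual meaning in the linear model. It also shows that the third property is automatic for conditional moment restrictions with the usual bases.

### 2.2 The Bootstrap Weights

The weights are a random vector $w\in\mathbb R^n$ independent of the data, and $w'$ denotes an independent copy. Put $S_w(\theta)=\sum_iw_ig(X_i,\theta)$ and

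$$T_{GMM}(w)=\min_{\theta\in\Theta}S_w(\theta)^T\hat WS_w(\theta),\qquad T_{GEL}(w)=\inf_{\theta\in\Theta}\sup_{\lambda\in\mathbb R^d}2\sum_i\big\{s(w_i\lambda^Tg(X_i,\theta))-s(0)\big\}.$$

The function $s$ is concave on an open interval containing $0$ and equals $-\infty$ outside it. It satisfies $s'(0)=s''(0)=-1$, and $s''$ is Lipschitz near $0$. The observed statistics correspond to the vector $\iota=n^{-1/2}(1,\dots,1)^T$.

A bootstrap statistic $T^*$ is *consistent* for $T$ if

$$\sup_t|P^*(T^*\ge t)-P(T\ge t)|\to0 .$$

The bootstrap p-value is $\hat p=P^*(T^*\ge T)$. We will use the conditions

$$\text{(W1)}\ \ \sqrt d\,(\|w\|^2-1)\to0,\qquad\text{(W2)}\ \ d\,\|w\|_4^4\to0,\qquad\text{(W3)}\ \ w^Tw'\to0 .$$

Since $\|w\|_4^4\ge\|w\|^4/n$, (W1) and (W2) force $d=o(n)$, and then $\iota$ satisfies them too. Moreover,

$$M=n(w^T\iota)^2\le n\|w\|^2,\qquad\text{and (W1) and (W3) imply } M=o_P(n).\tag{2.1}$$

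For the last claim let $v=w/\max(1,\|w\|)$. Then $(E(v^T\iota)^2)^2\le\|E[vv^T]\|_F^2=E(v^Tv')^2\to0$.

## 3 The Main Results

We begin with quadratic forms. Let $Q(w)=\|\sum_iw_iZ_i\|^2$ for i.i.d. $Z_i\in\mathbb R^d$. Let $\mathcal Z$ be the class of sequences of laws with $EZ=0$, $E\|Z\|^4=O(d^2)$, and covariance eigenvalues bounded away from zero and infinity.

**Theorem 3.1.** *$Q(w)$ is consistent for $Q(\iota)$ under every member of $\mathcal Z$ if and only if (W1)–(W3) hold.*

**Theorem 3.2 (GMM).**

*(a) $T_{GMM}(w)$ is consistent for $T_{GMM}(\iota)$ in every model if and only if*

$$\text{(W1)–(W3) hold and }M/d^{3/2}\to\infty .\tag{3.1}$$

*Weights satisfying (3.1) exist if and only if $d=o(n^{2/3})$.*

*(b) Let (W1) and (W2) hold. Consistency in any single endogenous model already implies (3.1). If (W3) also holds and $M=o_P(d^{3/2})$, then $\hat p\to0$ in every endogenous model.*

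*(c) In an exogenous model, (W1)–(W3) suffice for consistency.*

**Theorem 3.3 (GEL).** *Let (W1) hold and let $d^4\|w\|_4^4\to0$.*

*(a) If (W3) holds and $M/\sqrt d\to\infty$, then $T_{GEL}(w)$ is consistent for $T_{GEL}(\iota)$ in every model. In any non-degenerate model both conditions are necessary.*

*(b) Let (W3) hold and let $M=o_P(\sqrt d)$. In every non-degenerate model,*

$$\liminf_nP(\hat p\le\alpha)>\alpha\qquad\text{for all }\alpha\in(0,1).$$

*In any model with $K_n\to K$ pointwise, the conditional law of $(T_{GEL}(w)-d)/\sqrt{2d}$ converges weakly, in probability, to the law of $\min_\Theta\mathbb G$. Here $\mathbb G$ is a continuous centered Gaussian process with covariance $K$. In that case*

$$P(\min\nolimits_\Theta\mathbb G\ge t)<\alpha\quad\text{implies}\quad\liminf_nP(\hat p\le\alpha)\ge\bar\Phi(t).\tag{3.2}$$

There are two standard ways to modify the GMM bootstrap. Let $\hat\theta$ be the GMM estimator, write $\|x\|^2_{\hat W}=x^T\hat Wx$, and define

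$$T^{RC}=\min_{\theta\in\Theta}\|S_{\iota+w}(\theta)-S_\iota(\hat\theta)\|_{\hat W}^2,\qquad T^{SC}=\|S_w(\hat\theta)\|^2_{\hat W}.$$

With centered multinomial weights, $T^{RC}$ is the recentered statistic of Hall and Horowitz (1996), with $\hat W$ held fixed. The statistic $T^{SC}$ skips re-estimation, in the spirit of the score bootstrap of Kline and Santos (2012).

**Theorem 3.4.** *Let (W1)–(W3) hold and let $M=O_P(1)$. If $d=o(n^{2/3})$, both $T^{RC}$ and $T^{SC}$ are consistent for $T_{GMM}(\iota)$ in every model. Otherwise both are inconsistent in every endogenous model. In such a model their p-values tend to zero if $d/n^{2/3}\to\infty$.*

**Corollary 3.1.** *Let $w_i=\omega_i/\sqrt n$, where the $\omega_i$ are independent of each other and of the data, with mean zero, variance one and uniformly bounded fourth moments. Let $\theta^*$ minimize the bootstrap criterion.*

*(a) For GMM in an endogenous model with $d=o(n)$, we have $\hat p\to0$ and $\|\theta^*-\theta_0\|\ge c$ wpa1.*

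*(b) For GEL in a non-degenerate model with $d^4=o(n)$, the test over-rejects asymptotically at every level, and $\theta^*$ does not converge to $\theta_0$.*

*In particular, Assumption 4.4(ii) of Pouzo (2015) fails in both cases.*

### 3.1 Comments and discussion

**Heuristics.** Given $w$, the GMM criterion has mean close to $\tau(\theta)+M\mu(\theta)^TW\mu(\theta)$, and fluctuations of order $\sqrt d$. The weights therefore keep the noise term $\tau$ and multiply the signal by $M/n$.

Under endogeneity, $\tau$ has slope of order $d$ at $\theta_0$. Minimization then lowers the criterion by about $d^2/(d+M)$, against $d^2/n$ in the original sample. Because (W3) forces $M\ll n$, these amounts agree up to $o(\sqrt d)$ only if both are $o(\sqrt d)$. This gives the window $d^{3/2}\ll M\ll n$, which closes at $d=n^{2/3}$.

GEL standardizes the moments at each $\theta$, which makes $\tau$ constant. The remaining slope is random and of order $\sqrt d$, so the loss is about $d/M$.

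**Relation to Pouzo's Theorem 4.1.** That theorem assumes consistency of $\theta^*$, so Corollary 3.1 does not contradict it. The corollary shows that the assumption is not satisfied in these models and cannot be dropped. The cause is that $E[\omega_ig(X_i,\theta)]=0$ at every $\theta$, so the bootstrap moments do not identify the parameter.

## 4 An application to conditional moment models and common weights

Suppose $X=(Y,V)$ has a fixed law, $\rho$ is a fixed vector of residual functions, and $E[\rho(Y,\theta_0)\mid V]=0$. Let $g=\rho(Y,\theta)\otimes p_n(V)$ for a vector $p_n$ of basis functions. This is the leading case in Donald, Imbens and Newey (2003) and Pouzo (2015).

**Proposition 4.1.** *If Assumption 2.1 holds and $\|p_n(V)\|^2\ge cd$ a.s., the model is non-degenerate.*

The bound on $p_n$ holds for the orthonormal trigonometric basis. It also holds for B-splines of fixed order scaled by $\sqrt d$, because unscaled B-splines sum to one and only boundedly many are nonzero at a point.

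*Proof.* Fix $\theta_1\ne\theta_0$. Let $\tilde g_j=\Omega(\theta_j)^{-1/2}g(X,\theta_j)$ and $R=E[\tilde g_1\tilde g_0^T]$. Since $E[\tilde g_0\mid V]=0$, Jensen's inequality gives

$$d\{1-K_n(\theta_0,\theta_1)\}=E\|\tilde g_1-R\tilde g_0\|^2\ge E\big\|E[\tilde g_1\mid V]\big\|^2\gtrsim d\,E\big\|E[\rho(Y,\theta_1)\mid V]\big\|^2 .$$

The last expectation does not depend on $n$, and it is positive because $\mu(\theta_1)\neq0$. ∎

**A linear model.** Let $y=x^T\theta_0+\varepsilon$ and $x=(z_1,\dots,z_q)^T+\upsilon$. Here $z\sim N(0,I_d)$ is independent of $(\varepsilon,\upsilon)$, a fixed centered nonsingular Gaussian vector. Take $\rho_\theta=y-x^T\theta$, $g=z\rho_\theta$ and $\hat W=I$. Writing $\bar h$ for $h$ padded with zeros,

$$\mu(\theta)=-\bar h,\qquad E[g(X,\theta)g(X,\theta')^T]=E[\rho_\theta\rho_{\theta'}]\,I+\bar h\bar h'^T+\bar h'\bar h^T .$$

Assumption 2.1 holds, and so do Pouzo's Assumptions 4.1–4.3. We have $\tau(\theta)=dE\rho_\theta^2+2\|h\|^2$ and $\nabla\tau(\theta_0)=-2dE[\varepsilon x]$. The model is thus endogenous if $E[\varepsilon x]\ne0$, and exogenous otherwise. For $d=o(n)$, the GMM bootstrap of Corollary 3.1 is consistent exactly when least squares is.

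For GEL, $K_n(\theta,\theta')\to\operatorname{corr}(\rho_\theta,\rho_{\theta'})^2$, so the model is non-degenerate. Let $b_\theta\in\mathbb R^{q+1}$ be the coordinates of $\rho_\theta/(E\rho_\theta^2)^{1/2}$ in an orthonormal basis of the span of $(\varepsilon,x)$. Then $\mathbb G(\theta)=b_\theta^T\mathbf Gb_\theta$, where $\mathbf G$ is symmetric with independent $N(0,1)$ diagonal and $N(0,1/2)$ off-diagonal entries.

The vectors $\pm b_\theta$, $\theta\in\mathbb R^q$, are dense in the sphere. Hence $\min_\Theta\mathbb G$ decreases to $\lambda_{\min}(\mathbf G)$ as $\Theta$ increases to $\mathbb R^q$. For $q=1$, $\sqrt2\lambda_{\min}(\mathbf G)$ is a standard normal minus an independent Rayleigh variable, so

$$P(\lambda_{\min}(\mathbf G)\ge t)=\bar\Phi(\sqrt2\,t)-2^{-1/2}e^{-t^2/2}\,\bar\Phi(t).$$

At $t=0.49$ this is less than $0.049$. By (3.2), for large $\Theta$ the 5% test has limiting size at least $\bar\Phi(0.49)>0.31$. For general $q$, the bound $P(\lambda_{\min}(\mathbf G)\ge t)\le\bar\Phi(t)^{q+1}$ shows that the limiting size is close to one when $q$ and $\Theta$ are large.

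**Common weights.** Let $d=o(n)$ and $m\le n$, and let $N$ be multinomial with $m$ draws and $n$ equally likely cells. In the first row below, the $\omega_i$ are independent with $E\omega_i^2=1$ and uniformly bounded fourth moments. Each entry is necessary and sufficient.

| Weights | $Q$, throughout $\mathcal Z$ | $T_{GMM}$, in every model |
|---|---|---|
| $\omega_i/\sqrt n$ with $E\omega_i=\sqrt{m/n}$ | $m\ll n$ | $d^{3/2}\ll m\ll n$ |
| $m^{-1/2}$ on a uniform subset of size $m$, zero elsewhere | $d\ll m\ll n$ | $d^{3/2}\ll m\ll n$ |
| $N_i/\sqrt m$ | $d\ll m\ll n/\sqrt d$ | $d^{3/2}\ll m\ll n/\sqrt d$ |
| $(N_i-m/n)/\sqrt m$ | $d\ll m$ | never |

The entries are checked in Appendix B. For GEL in a non-degenerate model with $d^4=o(n)$, the weights in the first row are consistent if and only if

$$d^{1/4}n^{-1/2}\ll E\omega_i\ll1 .$$

Random signs drawn with a slightly biased coin are one such choice.

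## 5 Proof of Theorems 3.1–3.4

The lemmas of this section are proved in Appendix A.

In arguments under (W1) and (W2) we may take $\hat W=W=I$. Indeed, replacing $\hat W$ by $W$ multiplies each GMM-type statistic by $1+o_P(d^{-1/2})$. These statistics are $O_P(d)$ by (5.3) below, so they change by $o_P(\sqrt d)$, which Lemma 5.3 ignores. Also, $W^{1/2}g$ satisfies Assumption 2.1. After this reduction $\hat\theta$ minimizes $\|S_\iota\|^2$ up to $o_P(\sqrt d)$, and we use only that property.

Put $u_i(\theta)=g(X_i,\theta)-\mu(\theta)$ and $\tau_0=\tau(\theta_0)$, and define

$$J_w=\|S_w\|^2,\qquad B_w=\sum_iw_iu_i,\qquad U_w=\sum_{i\ne j}w_iw_ju_i^Tu_j,\qquad F_m=\tau-\tau_0+m\|\mu\|^2 .$$

Assumption 2.1 gives $\|\partial^a\mu\|\lesssim1$, $\|\mu(\theta)\|\asymp\|h\|$ and $|\partial^a\tau|\lesssim d$. Hence, for $m\ge0$,

$$cm\|h\|^2-Cd\|h\|\le F_m(\theta)\le\nabla\tau(\theta_0)^Th+C(d+m)\|h\|^2 .\tag{5.1}$$

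For a small constant $\eta>0$, the point $\theta[m]=\theta_0-\eta\nabla\tau(\theta_0)/(d+m)$ lies in $\Theta$. In an endogenous model it satisfies, for large $n$,

$$F_m(\theta[m])\le-\frac{cd^2}{d+m},\qquad\|\theta[m]-\theta_0\|\le\frac{Cd}{d+m}.\tag{5.2}$$

Let $\|f\|_{C^1}$ be the largest supremum over $\Theta$ among the norms of $f$ and of its first partial derivatives.

**Lemma 5.1.** *Under (W1) and (W2),*

$$\|B_w\|_{C^1}+\|U_w\|_{C^1}=O_P(\sqrt d),\qquad\|\mu^TB_w\|_{C^1}+\|\mu^TB_w(\theta_0)\|_{C^1}=O_P(1).$$

*Moreover, with remainders uniform in $\theta$, we have $\sum_iw_i^2\|g(X_i,\theta)\|^2=\tau(\theta)+o_P(\sqrt d)$ and*

$$J_w(\theta)=\tau_0+F_M(\theta)+U_w(\theta)+O_P(1)\sqrt M\,\|h\|+o_P(\sqrt d),\tag{5.3}$$

$$J_w(\theta)=\tau_0+F_M(\theta)+U_w(\theta_0)+O_P(1)\sqrt{d+M}\,\|h\|+o_P(\sqrt d).\tag{5.4}$$

**Lemma 5.2.** *Let $(w^1,\dots,w^k)$ be independent of the data, with each $w^l$ satisfying (W1) and (W2). Fix $\theta_1,\dots,\theta_k\in\Theta$ and put*

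$$\Psi_{ll'}=2d^{-1}\big((w^l)^Tw^{l'}\big)^2\,\|E[u_1(\theta_l)u_1(\theta_{l'})^T]\|_F^2 .$$

*For every bounded sequence $t=t_n\in\mathbb R^k$,*

$$E\Big[\exp\Big(\mathrm i\,d^{-1/2}\sum_lt_lU_{w^l}(\theta_l)\Big)\,\Big|\,w^1,\dots,w^k\Big]-\exp(-t^T\Psi t/2)\to0 .$$

The next lemma reduces consistency to the size of a single random shift.

**Lemma 5.3.** *Let (W1) and (W2) hold. Suppose $T=c_n+U_\iota(\theta_0)+o_P(\sqrt d)$ for constants $c_n$. Define*

$$A=c_n+U_w(\theta_0)-T^*,$$

*and suppose $A\ge-o_P(\sqrt d)$. Then $T^*$ is consistent for $T$ if and only if (W3) holds and $A=o_P(\sqrt d)$. If $A/\sqrt d\to\infty$, then $\hat p\to0$.*

To show that (W1) and (W2) are necessary we use three laws. Let $Z=(1+\epsilon)^{1/2}G$, with $G\sim N(0,I_k)$ independent of $\epsilon$. Under the first law $\epsilon=0$. Under the second and third, $\epsilon\in\{-1,1\}$ has mean $0$ and $n^{-1/2}$, respectively. All three laws belong to $\mathcal Z$.

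**Lemma 5.4.** *Let $\tilde Q$ be either $Q$, with $k=d$, or $T_{GMM}$ in the model $g=(Z,Y-\theta)$, $\hat W=I$, with $k=d-q$ and an independent $Y\sim N(\theta_0,I_q)$.*

*(a) Unless $d=o(n)$, no estimator of the distribution function of $\tilde Q(\iota)$ is consistent under all three laws.*

*(b) If $\tilde Q(w)$ is consistent for $\tilde Q(\iota)$ under all three laws, then (W1) and (W2) hold.*

**Proof of Theorem 3.1.** A member of $\mathcal Z$ yields a model with $q=1$ by subtracting $h$ from the first coordinate of $Z$. In this model $Q(w)=J_w(\theta_0)$. Under (W1) and (W2), equation (5.3) shows that Lemma 5.3 applies with $c_n=\tau_0$ and $A=o_P(\sqrt d)$. Consistency is then equivalent to (W3). Lemma 5.4(b) shows that (W1) and (W2) are necessary. ∎

We turn to the observed GMM statistic. Let $\theta_n$ minimize $F_n$, and put $\delta=-F_n(\theta_n)\ge0$, $h_n=\theta_n-\theta_0$ and $\hat h=\hat\theta-\theta_0$.

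**Lemma 5.5.** *Let $d=o(n)$. Then $\|h_n\|\lesssim d/n$ and $\delta\lesssim d^2/n$, with $\delta\asymp d^2/n$ in an endogenous model. Moreover,*

$$n\|\hat h\|^2=O_P(d^2/n)+o_P(\sqrt d),\qquad F_n(\hat\theta)=-\delta+o_P(\sqrt d),$$

$$T_{GMM}(\iota)=\tau_0-\delta+U_\iota(\theta_0)+o_P(\sqrt d).$$

In the next two proofs, Lemma 5.3 is used with $c_n=\tau_0-\delta$.

**Proof of Theorem 3.2.**

*Step 1: (3.1) is sufficient.* By (2.1), condition (3.1) implies $d^{3/2}=o(n)$, so $\delta=o(\sqrt d)$. By (5.1) and (5.4), uniformly in $\theta$,

$$\begin{aligned}J_w(\theta)-\tau_0-U_w(\theta_0)&\ge cM\|h\|^2-\{Cd+O_P(1)\sqrt{d+M}\}\|h\|-o_P(\sqrt d)\\&\ge-O_P(1)(1+d^2/M)-o_P(\sqrt d).\end{aligned}$$

The last bound is $o_P(\sqrt d)$, and so is the left side at $\theta_0$. Thus $A=o_P(\sqrt d)$, and Lemma 5.3 gives consistency.

*Step 2: part (c).* In an exogenous model $F_m(\theta)\ge c(d+m)\|h\|^2$. So $\delta=0$, and the lower bound in Step 1 becomes $-O_P(1)-o_P(\sqrt d)$ for any $M$.

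*Step 3: part (b).* By (2.1) and Lemma 5.5,

$$F_M(\theta_n)\le-\delta+\big|\|w\|^2-1\big|\,n\|\mu(\theta_n)\|^2=-\delta+o_P(\sqrt d),$$

and $\sqrt{d+M}\,\|h_n\|=O_P(d/\sqrt n)=o_P(\sqrt d)$. Since $T_{GMM}(w)\le J_w(\theta_n)$, equation (5.4) gives $A\ge-o_P(\sqrt d)$. By Lemma 5.3, consistency implies (W3) and $A=o_P(\sqrt d)$.

Now assume (W3), so that $M=o_P(n)$, and put $\Delta=d^2/(d+M)$. Then $\delta/\Delta\lesssim(d+M)/n\to0$. Evaluating (5.4) at $\theta[M]$ and using (5.2), we get wpa1

$$A\ge c\Delta-O_P(1)\sqrt\Delta-\delta-o_P(\sqrt d)\ge\tfrac c2\Delta-o_P(\sqrt d).$$

Hence $A=o_P(\sqrt d)$ forces $\Delta=o_P(\sqrt d)$, that is, $M/d^{3/2}\to\infty$. If instead $M=o_P(d^{3/2})$, then $A/\sqrt d\to\infty$ and $\hat p\to0$.

*Step 4: the rest of (a).* Consistency in every model implies (W1) and (W2) by Lemma 5.4(b). Endogenous models exist by Section 4, so Step 3 gives (3.1). Step 1 showed that (3.1) implies $d=o(n^{2/3})$. Conversely, if $d=o(n^{2/3})$, subsampling with $d^{3/2}\ll m\ll n$ satisfies (3.1); see Appendix B. ∎

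**Proof of Theorem 3.4.** Here $d=o(n)$, and $\hat h\to0$ by Lemma 5.5. Since $M=O_P(1)$, equation (5.4) gives $T^{SC}=\tau(\hat\theta)+U_w(\theta_0)+o_P(\sqrt d)$. Lemma 5.5 gives

$$\tau(\hat\theta)=\tau_0-\delta-n\|\mu(\hat\theta)\|^2+o_P(\sqrt d).$$

Taking $\theta=\hat\theta$ shows that $T^{RC}\le T^{SC}$. The shifts of the two statistics therefore satisfy

$$A^{RC}\ge A^{SC}=n\|\mu(\hat\theta)\|^2+o_P(\sqrt d).\tag{5.5}$$

*Inconsistency.* Let the model be endogenous, with $d^{3/2}\gtrsim n$ along a subsequence. There $\delta\asymp d^2/n\gtrsim\sqrt d$. By (5.1) and Lemma 5.5, wpa1,

$$-Cd\|\hat h\|\le F_n(\hat\theta)\le-\delta/2 .$$

So $\|\hat h\|\gtrsim d/n$ and $n\|\mu(\hat\theta)\|^2\gtrsim d^2/n$. Both negative claims follow from (5.5) and Lemma 5.3.

*Consistency.* Let $d=o(n^{2/3})$. Then $\delta=o(\sqrt d)$ and $n\|\hat h\|^2=o_P(\sqrt d)$, so $A^{SC}=o_P(\sqrt d)$. It remains to bound $T^{RC}$ from below.

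Write $S_{\iota+w}(\theta)-S_\iota(\hat\theta)=b+y$, where $b=B_w(\theta_0)$ and

$$y=\Big(\sqrt n+\sum_iw_i\Big)\mu(\theta)-\sqrt n\,\mu(\hat\theta)+\{B_w(\theta)-B_w(\theta_0)+B_\iota(\theta)-B_\iota(\hat\theta)\}.$$

Put $\ell=\|h\|+\|\hat h\|$. By Lemma 5.1, the term in braces has norm at most $O_P(\sqrt d)\ell$, and $|b^Ty|\le O_P(\sqrt n+d)\ell$. Since $d=o(n)$, we also have $\|y\|+C\sqrt n\|\hat h\|\ge c\sqrt n\,\ell$ for all $\theta$, wpa1. Hence, uniformly in $\theta$,

$$\|b+y\|^2-\|b\|^2\ge cn\ell^2-O_P(\sqrt n+d)\ell-Cn\|\hat h\|^2\ge-O_P(1+d^2/n)-o_P(\sqrt d).$$

Finally, $\|b\|^2=J_w(\theta_0)=\tau_0+U_w(\theta_0)+o_P(\sqrt d)$. So $A^{RC}=o_P(\sqrt d)$, and Lemma 5.3 applies. ∎

For GEL, the statistic does not change if $g$ is replaced by $\Omega(\theta)^{-1/2}g$.

**Lemma 5.6.** *The function $\Omega(\theta)^{-1/2}g$ satisfies parts 1–3 of Assumption 2.1, so we may take $\Omega\equiv I$ and $\tau\equiv d$. With this normalization, let (W1) hold and let $d^4\|w\|_4^4\to0$. Then the GEL criterion equals $J_w(\theta)+o_P(\sqrt d)$ uniformly on $\{\theta:J_w(\theta)\le4d\}$, and*

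$$T_{GEL}(w)=\min_\theta J_w(\theta)+o_P(\sqrt d).$$

**Proof of Theorem 3.3.** The hypotheses imply (W2) and $d^4=o(n)$, so they also hold for $\iota$. Normalize as in Lemma 5.6, so that $F_M=M\|\mu\|^2$. The matrices $E[u_1(\theta)u_1(\theta')^T]$ and $E[g(X,\theta)g(X,\theta')^T]$ differ by $\mu(\theta)\mu(\theta')^T$, whose Frobenius norm is bounded. Hence

$$d^{-1}\|E[u_1(\theta)u_1(\theta')^T]\|_F^2=K_n(\theta,\theta')+o(1).\tag{5.6}$$

*Step 1: sufficiency.* Uniformly in $\theta$,

$$M\|\mu(\theta)\|^2-O_P(1)\sqrt{d+M}\,\|h\|\ge-O_P(1)(1+d/M).\tag{5.7}$$

If $M/\sqrt d\to\infty$, equations (5.4) and (5.7) give $T_{GEL}(w)=d+U_w(\theta_0)+o_P(\sqrt d)$. This covers $w=\iota$. For any $M$, evaluating at $\theta_0$ gives $A\ge-o_P(\sqrt d)$ with $c_n=d$. Lemma 5.3 proves sufficiency. It also shows that consistency requires (W3) and $A=o_P(\sqrt d)$.

*Step 2: necessity.* Suppose $M/\sqrt d\not\to\infty$. For some $L$ and along a subsequence, the event $\mathcal E=\{M\le L\sqrt d\}$ has probability at least $1/L$, and $K_n(\theta_0,\theta_1)\to\kappa<1$. On $\mathcal E$, equation (5.3) at $\theta_1$ gives

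$$A\ge U_w(\theta_0)-U_w(\theta_1)-CL\sqrt d-o_P(\sqrt d).$$

The event $\mathcal E$ depends only on $w$. By Lemma 5.2 and (5.6), the law of $\{U_w(\theta_0)-U_w(\theta_1)\}/\sqrt d$ given $\mathcal E$ tends to $N(0,4(1-\kappa))$. Thus $P(A\ge\sqrt d)$ does not vanish, and the bootstrap is inconsistent.

*Step 3: the limit law.* Let (W3) hold, $M=o_P(\sqrt d)$ and $K_n\to K$. By (5.3),

$$T_{GEL}(w)=d+\min_\theta U_w(\theta)+o_P(\sqrt d).$$

By Lemma 5.1 and the Arzelà–Ascoli theorem, $(U_w,U_{w'})/\sqrt{2d}$ is tight in $C(\Theta)^2$. By Lemma 5.2, (W3) and (5.6), it converges to two independent copies of $\mathbb G$. The continuous mapping theorem and criterion (A.2) of the Appendix give the conditional limit.

If $P(\min_\Theta\mathbb G\ge t)<\alpha$, the portmanteau theorem gives $P^*(T_{GEL}(w)\ge d+t\sqrt{2d})\le\alpha$ wpa1. Since $(T_{GEL}(\iota)-d)/\sqrt{2d}\Rightarrow N(0,1)$, we obtain (3.2).

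*Step 4: over-rejection.* By part 2 of Assumption 2.1, the functions $K_n$ are uniformly Lipschitz. Take a subsequence along which $P(\hat p\le\alpha)$ tends to its lower limit and $K_n$ converges. Let $\bar\Phi(z_\alpha)=\alpha$.

The standard normal variables $\mathbb G(\theta_0)$ and $\mathbb G(\theta_1)$ have correlation less than one, so $P(\min_\Theta\mathbb G\ge z_\alpha)<\alpha$. By left continuity the same inequality holds at some $t<z_\alpha$. Now apply (3.2). ∎

**Proof of Corollary 3.1.** These weights satisfy (W1)–(W3), $\|w\|_4^4=O_P(1/n)$ and $M=O_P(1)$; see Appendix B. The claims on p-values follow from Theorems 3.2(b) and 3.3(b).

In case (a), equations (5.1), (5.2) and (5.4) give

$$-Cd\|\theta^*-\theta_0\|-O_P(\sqrt d)\le J_w(\theta^*)-\tau_0\le-cd+O_P(\sqrt d),$$

so $\theta^*$ stays away from $\theta_0$.

In case (b), $\sup_\theta J_w(\theta)\le4d$ wpa1. If $\theta^*\to\theta_0$, Lemma 5.6 and (5.4) would give $A=o_P(\sqrt d)$, and hence consistency. This contradicts Theorem 3.3(a). ∎

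## 6 Discussion

**Beyond Reweighting.** The law of the GMM statistic can still be estimated past $n^{2/3}$. One way is to delete the diagonal terms, as in the jackknife statistic of Chao et al. (2014). For nonrandom $\hat W=W$, let

$$T^\circ(w)=\min_{\theta\in\Theta}\sum_{i\ne j}w_iw_j\,g(X_i,\theta)^TWg(X_j,\theta).$$

**Proposition 6.1.** *Consider models with $\hat W=W$ nonrandom. If (W1)–(W3) hold and $M/\sqrt d\to\infty$, then*

$$T_{GMM}(\iota)-T^\circ(\iota)+T^\circ(w)$$

*is consistent for $T_{GMM}(\iota)$ in every such model. Weights with these properties exist whenever $d=o(n)$. Unless $d=o(n)$, no estimator of the law of $T_{GMM}(\iota)$ is consistent in every such model.*

*Proof.* By Lemma 5.1, deleting the diagonal subtracts $\tau(\theta)+o_P(\sqrt d)$ from (5.4). Then (5.7) gives $T^\circ(w)=U_w(\theta_0)+o_P(\sqrt d)$, and likewise for $\iota$. Lemmas 5.5 and 5.3 give consistency. The weights in the first row of the table, with $\sqrt d\ll m\ll n$, satisfy the conditions. The last claim is Lemma 5.4(a). ∎

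The threshold is therefore $n^{2/3}$ for data-independent reweighting and $n$ for unrestricted procedures.

**Scope of the Results.** Our lower bounds at $n^{2/3}$ do not cover weights that depend on the data, which Pouzo's framework permits. Nor do they cover schemes that re-estimate $\hat W$ in each draw. For GEL the conditions on $M$ are sharp, but we have kept Pouzo's growth rate for $d$ and do not claim that it is optimal.

# Appendix

## A Proofs of Lemmas in Section 5

**Proof of Lemma 5.1.** The set $\Theta$ is bounded and convex with nonempty interior, and $r>q/2+1$. The Sobolev embedding (Adams and Fournier, 2003, Theorem 4.12) therefore gives $\|f\|_{C^1}^2\le C\sum_{|a|\le r}\int_\Theta|\partial^af|^2$ for real $f$. Summing over coordinates extends this to vector and matrix functions, with the same constant. So for random $f$,

$$E\big[\|f\|^2_{C^1}\mid w\big]\lesssim\max_{|a|\le r}\sup_\theta E\big[\|\partial^af(\theta)\|_F^2\mid w\big].\tag{A.1}$$

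We bound the right side using Leibniz's rule. All moments below are conditional on $w$, and $|a|,|b|\le r$.

- For $B_w$, we have $E\|\partial^aB_w\|^2\lesssim d\|w\|^2$.
- For $U_w$, each sum $\sum_{i\ne j}w_iw_j(\partial^au_i)^T\partial^bu_j$ has second moment at most $2\|w\|^4\operatorname{tr}\{\operatorname{Var}(\partial^au_1)\operatorname{Var}(\partial^bu_1)\}\lesssim d\|w\|^4$.
- For the linear terms, $E\{(\partial^a\mu(\theta))^T\partial^bB_w(\theta')\}^2\lesssim\|w\|^2$.
- For the diagonal, $\operatorname{Var}(\partial^a\sum_iw_i^2\|u_i\|^2)\lesssim d^2\|w\|_4^4=o_P(d)$, and the same holds with $g(X_i,\cdot)$ in place of $u_i$.

The two diagonal sums have conditional means $\|w\|^2(\tau-\|\mu\|^2)$ and $\|w\|^2\tau$. Both equal $\tau+o_P(\sqrt d)$ by (W1). Together with (A.1), this proves the stated bounds.

Next,

$$J_w=M\|\mu\|^2+2\Big(\sum_iw_i\Big)\mu^TB_w+\sum_iw_i^2\|u_i\|^2+U_w .$$

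The function $\mu^TB_w$ vanishes at $\theta_0$, so it is $O_P(1)\|h\|$. This gives (5.3). Equation (5.4) follows from $|U_w(\theta)-U_w(\theta_0)|\le O_P(\sqrt d)\|h\|$. ∎

**Proof of Lemma 5.2.** We use Proposition 3.2 of de Jong (1987) in the following form. Let $H_{ij}=H_{ji}$ be a function of $(X_i,X_j)$ with zero conditional mean given either argument, and let $\operatorname{Var}(\sum_{i<j}H_{ij})\to\varsigma^2>0$. Suppose that the sums over distinct indices

$$\sum EH_{ij}^4,\qquad\sum E[H_{ij}^2H_{ij'}^2],\qquad\sum E[H_{ij}H_{ji'}H_{i'j'}H_{j'i}]$$

tend to zero. Then $\sum_{i<j}H_{ij}\Rightarrow N(0,\varsigma^2)$.

First let the weights be nonrandom. Stack the vectors $w_i^lu_i(\theta_l)$ into $z_i\in\mathbb R^{kd}$, and let $D$ be block diagonal with blocks $2t_lI_d$. The variable of interest is $\sum_{i<j}H_{ij}$ with $H_{ij}=d^{-1/2}z_i^TDz_j$. Its variance is $t^T\Psi t+o(1)$, because $\sum_i(w_i^lw_i^{l'})^2\to0$.

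Put $b_i^2=\sum_l(w_i^l)^2$, $\beta=\sum_ib_i^4$ and $\Sigma_i=E[z_iz_i^T]$. Then

$$\sum_ib_i^2=O(1),\qquad d\beta\to0,\qquad\|\Sigma_i\|\lesssim b_i^2,\qquad E\|z_i\|^4\lesssim d^2b_i^4 .$$

The first of de Jong's sums is $O(d^2\beta^2)$ by the Cauchy–Schwarz inequality. The second is $O(\beta)$, since $E[H_{ij}^2\mid X_i]\lesssim d^{-1}b_j^2\|z_i\|^2$. The terms of the third equal $d^{-2}\operatorname{tr}(D\Sigma_iD\Sigma_jD\Sigma_{i'}D\Sigma_{j'})$, so that sum is $O(1/d)$. Pass to subsequences along which the variance converges. If the limit is positive, de Jong's result applies. If it is zero, Chebyshev's inequality suffices.

For random weights, choose $\epsilon_n\to0$ such that the quantities in (W1) and (W2) are at most $\epsilon_n$ in absolute value, wpa1. The convergence just proved holds along every nonrandom sequence obeying these bounds. It is therefore uniform over such weights. ∎

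**Proof of Lemma 5.3.** Let $\zeta$ be a function of the data and $w$, and let $\zeta'$ be the same function of the data and $w'$. Then $P(\zeta\le t,\zeta'\le t')=E[P^*(\zeta\le t)P^*(\zeta\le t')]$. Considering the mean and variance of $P^*(\zeta\le t)$ gives Hoeffding's criterion: for a distribution function $H$,

$$(\zeta,\zeta')\Rightarrow H\otimes H\iff P^*(\zeta\le t)\to H(t)\ \text{at all continuity points of }H.\tag{A.2}$$

Put $\sigma^2=2\|\Omega(\theta_0)\|_F^2\asymp d$, $\xi=U_w(\theta_0)/\sigma$ and $\zeta=(T^*-c_n)/\sigma=\xi-A/\sigma$. By Lemma 5.2, both $\xi$ and $(T-c_n)/\sigma$ converge to $N(0,1)$. By Pólya's theorem and (A.2), consistency is equivalent to $(\zeta,\zeta')\Rightarrow N(0,I_2)$. If (W3) holds and $A=o_P(\sqrt d)$, this follows from Lemma 5.2.

Conversely, assume consistency. The bounded variable $\arctan\xi-\arctan\zeta$ has mean tending to zero, and its negative part tends to zero. It therefore tends to zero. Since $\xi$ and $\zeta$ are tight, $A/\sigma\to0$, and so $(\xi,\xi')\Rightarrow N(0,I_2)$. Lemma 5.2 gives

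$$E\,e^{\mathrm i(\xi+\xi')}=E\exp\{-1-(w^Tw')^2\}+o(1).$$

The left side tends to $e^{-1}$, which forces (W3).

Finally, $T^*-T=-A+O_P(\sqrt d)$. If $A/\sqrt d\to\infty$, then $E\hat p=P(T^*\ge T)\to0$. ∎

**Proof of Lemma 5.4.** In both cases $0\le\tilde Q(w)-Q(w)\le O_P(1)\|w\|^2$. For GMM, the upper bound comes from taking $\theta=\theta_0$. Also, $Q(w)$ has the law of $R_w\chi$, where $R_w=\sum_iw_i^2(1+\epsilon_i)$ and $\chi\sim\chi^2_k$ is independent of $R_w$.

(a) Take a subsequence along which $n/k\to\ell<\infty$. Then

$$\sqrt n\,(\tilde Q(\iota)/k-1)\Rightarrow N(b,1+2\ell),$$

with $b=0$ under the second law and $b=1$ under the third. So $P(\tilde Q(\iota)\ge k)$ tends to $1/2$ under the second law and to a larger number under the third.

The likelihood ratio of the two samples is $\prod_i(1+\epsilon_i/\sqrt n)$, whose second moment is $(1+1/n)^n\le e$. By the Cauchy–Schwarz inequality, an estimator that tends to $1/2$ under the second law does so under the third. It cannot be consistent under both.

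(b) By part (a), $d=o(n)$. Under the first two laws we then have $(\tilde Q(\iota)-k)/\sqrt{2k}\Rightarrow N(0,1)$. By consistency, the same holds for the unconditional law of $\tilde Q(w)$.

Under the first law $R_w=\|w\|^2$, so $Q(w)\le\tilde Q(w)$ implies $\|w\|=O_P(1)$. Under both laws, therefore, $(Q(w)-k)/\sqrt{2k}\Rightarrow N(0,1)$. In particular $R_w>0$ wpa1, and

$$\sqrt{k/2}\,\log R_w+\sqrt{k/2}\,\log(\chi/k)\Rightarrow N(0,1).$$

The two summands are independent, and the second converges to $N(0,1)$. The characteristic function of the first must tend to one. Hence $\sqrt d\,(R_w-1)\to0$.

Under the first law this is (W1). Under the second it then gives $\sqrt d\sum_iw_i^2\epsilon_i\to0$. The Paley–Zygmund inequality yields

$$P\Big(\Big|\sum_iw_i^2\epsilon_i\Big|\ge\tfrac12\|w\|_4^2\ \Big|\ w\Big)\ge\tfrac3{16},$$

and (W2) follows. ∎

**Proof of Lemma 5.5.** Since $F_n(\theta_n)\le0$, the lower bound in (5.1) gives $\|h_n\|\lesssim d/n$ and $\delta\lesssim d^2/n$. Under endogeneity, (5.2) gives $\delta\gtrsim d^2/n$.

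Apply (5.4) with $w=\iota$ and $M=n$. Comparing $\hat\theta$ with $\theta_0$ gives

$$cn\|\hat h\|^2\le\{Cd+O_P(\sqrt n)\}\|\hat h\|+o_P(\sqrt d).$$

This yields the bound on $n\|\hat h\|^2$, because $O_P(1)=o_P(\sqrt d)$.

It follows that $\sqrt n\|\hat h\|$ and $\sqrt n\|h_n\|$ are $o_P(\sqrt d)$. At both $\hat\theta$ and $\theta_n$, equation (5.4) thus reads $J_\iota=\tau_0+F_n+U_\iota(\theta_0)+o_P(\sqrt d)$. Comparing the two points gives $F_n(\hat\theta)\le-\delta+o_P(\sqrt d)$, while $F_n(\hat\theta)\ge-\delta$ by definition. The last two claims follow. ∎

**Proof of Lemma 5.6.** By Leibniz's rule and the Cauchy–Schwarz inequality, $\|\partial^a\Omega\|\lesssim1$ for $|a|\le r$. Differentiating

$$\Omega^{-1/2}=\frac2\pi\int_0^\infty(\Omega+t^2I)^{-1}dt$$

shows that $\|\partial^a\Omega^{-1/2}\|\lesssim1$. This proves the first claim.

Now let $\Omega\equiv I$. Put $y_i=w_ig(X_i,\theta)$ and $\varphi(v)=s(-v)-s(0)$, so that $|\varphi(v)-v+v^2/2|\le C|v|^3$ near zero. The GEL criterion is $\Gamma(\theta)=\sup_\lambda2\sum_i\varphi(\lambda^Ty_i)$.

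By (A.1), $\sup_\theta\|\sum_iy_iy_i^T-\|w\|^2I\|_F=O_P(d\|w\|_4^2)=o_P(1/d)$. Hence, uniformly in $\theta$ and $\|\lambda\|\le3\sqrt d$,

$$\sum_i(\lambda^Ty_i)^2=\|\lambda\|^2+o_P(\sqrt d),\qquad\sum_i(\lambda^Ty_i)^4\le81d^2\sum_iw_i^4\sup_\theta\|g(X_i,\theta)\|^4=o_P(1).$$

Thus $\max_i|\lambda^Ty_i|=o_P(1)$, and $\sum_i|\lambda^Ty_i|^3=o_P(\sqrt d)$ by the Cauchy–Schwarz inequality. On the same range, wpa1,

$$2\sum_i\varphi(\lambda^Ty_i)=J_w(\theta)-\|\lambda-S_w(\theta)\|^2+o_P(\sqrt d).\tag{A.3}$$

Suppose $J_w(\theta)\le4d$. By (A.3), the value at $\lambda=S_w(\theta)$ exceeds every value on the sphere $\|\lambda\|=3\sqrt d$ by at least $d-o_P(\sqrt d)$. By concavity the supremum is attained inside the ball. So $\Gamma(\theta)=J_w(\theta)+o_P(\sqrt d)$.

Suppose instead $J_w(\theta)>4d$. Taking $\lambda=2\sqrt d\,S_w(\theta)/\|S_w(\theta)\|$ in (A.3) gives $\Gamma(\theta)\ge4d-o_P(\sqrt d)$. Since $J_w(\theta_0)=d+O_P(\sqrt d)$, such values of $\theta$ affect neither minimum, wpa1. ∎

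## B Proofs for the Table in Section 4

*Independent weights.* Chebyshev's and Markov's inequalities give

$$\|w\|^2=1+O_P(n^{-1/2}),\quad\|w\|_4^4=O_P(1/n),\quad w^Tw'=m/n+O_P(n^{-1/2}),\quad\sum_iw_i=\sqrt m+O_P(1).$$

So (W1) and (W2) hold when $d=o(n)$, and (W3) holds if and only if $m\ll n$. The case $m=0$ is that of Corollary 3.1.

*Subsampling.* Here $\|w\|=1$, $\|w\|_4^4=1/m$ and $M=m$. The variable $w^Tw'$ lies in $[0,1]$ and has mean $m/n$.

*Multinomial weights.* The sum $\sum_iN_i^2-m$ is twice the number of pairs of draws that fall in the same cell. These events are pairwise independent with probability $1/n$, so

$$m^{-1}\sum_iN_i^2=1+(m-1)/n+O_P(n^{-1/2}).$$

For $w=N/\sqrt m$, (W1) is therefore equivalent to $m\sqrt d\ll n$. Since $\sum_iN_i^4\ge m$ and $E\sum_iN_i^4\lesssim m$, (W2) is equivalent to $d\ll m$. The variable $w^Tw'$ is nonnegative with mean $m/n$, so (W1) implies (W3). Finally, $M=m$.

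*Centered multinomial weights.* The same computation gives $\|w\|^2=1+O_P(n^{-1/2})$ and $E\|w\|_4^4\lesssim1/m$. If $m\le n/2$, then $(N_i-m/n)^4\ge N_i/16$, so $\|w\|_4^4\ge1/(16m)$. If $m>n/2$, then $\|w\|_4^4\ge\|w\|^4/(2m)$. So (W2) is equivalent to $d\ll m$. Finally, $E(w^Tw')^2=\|E[ww^T]\|_F^2\le1/n$ and $M=0$.

The entries of the table now follow from Theorems 3.1 and 3.2(a), and the GEL statement below it follows from Theorem 3.3(a). ∎
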